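# The MOMS Algorithm for Monotone k-Submodular Maximization Has a Sharp Threshold at Ratio 1/2 for k ≥ 2

Claude

*Autonomous unpublished manuscript*

***Abstract*—The MOMS algorithm of Qian, Shi, Tang and Zhou maximizes a monotone $k$-submodular function under a size budget $b$. It is known to reach the ratio $1/2$ in $O(b)$ expected iterations, and to beat the greedy algorithm on some instances. We determine how far these results can be improved. For the ratio $1/2-\epsilon$, the expected number of iterations in the worst case over all instances and all $k$ is $\Theta(\min\{b,1/\epsilon\})$. For the ratio $1/2$, it is $\Theta(b)$ for every $k\ge2$. For any fixed ratio above $1/2$ and every $k\geq2$, MOMS needs $b^{\Omega(b)}$ iterations on polynomial-size instances of each of its three applications: influence maximization, information coverage maximization and sensor placement. The greedy algorithm solves these instances exactly. A superpolynomial lower bound remains when the underlying evolutionary algorithm is replaced by specified versions of NSGA-II or MOEA/D that start from the empty solution.**

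***Index Terms*—Submodular optimization, multi-objective evolutionary algorithms, running time analysis, lower bounds.**

## I. Introduction

Many selection tasks require choosing at most $b$ of $n$ elements and giving each chosen element one of $k$ labels, such as a topic or a kind of sensor. When the objective is monotone and $k$-submodular, Ohsaka and Yoshida [8] proved that the greedy algorithm has ratio $1/2$. They also gave a near-linear-time sampling version, and Nie et al. [7] later gave threshold versions.

Qian et al. [10] introduced MOMS, which combines a multi-objective evolutionary algorithm (MOEA) with a randomized greedy local search. They bounded its expected number of iterations for the ratio $1/2$ by $8eb$. For each of three applications, they gave an instance on which MOMS finds an optimum that the greedy algorithm misses. They also suggested that NSGA-II [4] or MOEA/D [13] might improve the method.

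The ratio $1/2$ is optimal as $k\to\infty$, by the oracle bound $\frac{k+1}{2k}$ of Iwata et al. [6]. Chen [3] recently sharpened this bound to $\frac{k}{2k-1}$. Both bounds leave room above $1/2$ for every fixed $k$. There is more room for the three applications. They are monotone submodular problems over a matroid on the element-label pairs, so ratios arbitrarily close to $1-1/e$ are attainable in polynomial time [2].

Earlier work does not tell whether MOMS can use this room. Filmus and Ward [5] showed that local search with bounded exchanges has ratio tending to $1/2$ for coverage over a matroid. Exponential lower bounds are known for a simple MOEA on a formulation of result diversification [9], and for the $(\mu+1)$-EA on maximum coverage [11]. MOMS, however, keeps solutions of many sizes and repeatedly rebuilds them in a randomized order. Such randomization can help: over a simple partition matroid, the greedy algorithm has ratio strictly above $1/2$ when it visits the parts in uniformly random order [1].

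We prove that $1/2$ is a sharp threshold for MOMS. The main results are as follows.

- On every instance, MOMS reaches the ratio $1/2-\epsilon$ in $O(1/\epsilon)$ expected iterations, independently of $n$, $k$ and $b$ (Theorem 1).
- The bound $O(b)$ for the ratio $1/2$ is tight for every $k\ge2$. The bound $O(\min\{b,1/\epsilon\})$ is tight when $k\ge b(b+2)$ (Theorem 2).
- For every $k\ge2$, every fixed $\epsilon>0$ and each of the three applications, MOMS can need $b^{\Omega(b)}$ iterations to reach $1/2+\epsilon$ on an instance where the greedy algorithm is optimal (Theorem 3).
- The versions of NSGA-II and MOEA/D specified in Section VI need $\exp(b^{\Omega(1)})$ generations on the same instances (Theorem 4).

Sections II and III describe the problem and the algorithm. Sections IV–VI contain the analysis, and Section VII concludes.

## II. Monotone k-Submodular Maximization under a Size Constraint

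### A. The General Problem

Let $V$ be a set of $n$ elements, and let $2\le b\le n$. A solution is a vector $\boldsymbol x\in\{0,\dots,k\}^V$. An element $e$ is *selected*, with label $x_e$, if $x_e\ne0$. The selected elements form $supp(\boldsymbol x)$, and their number is the *size* $|\boldsymbol x|$. We write $\boldsymbol x\sqsubseteq\boldsymbol y$ if $\boldsymbol y$ agrees with $\boldsymbol x$ on $supp(\boldsymbol x)$. The *gain* of a pair $(e,i)$ at $\boldsymbol x$ is the change in $f$ when the unselected element $e$ receives label $i$.

By the characterization of Ward and Živný [12], $f$ is monotone and $k$-submodular if and only if all gains are nonnegative and no gain increases along $\sqsubseteq$. We assume $f(\mathbf 0)=0$. A solution is *feasible* if its size is at most $b$, and $OPT$ is the largest feasible value. The greedy algorithm starts from $\mathbf 0$ and adds a pair of largest gain $b$ times.

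### B. The Three Applications

In *influence maximization*, $V$ is the node set of a directed graph, and each edge has one probability for each of $k$ topics. The nodes with label $i$ start an independent cascade on topic $i$. The objective is the expected number of nodes that are active in at least one cascade.

*Information coverage maximization* also counts the out-neighbors of active nodes.

In *sensor placement*, $V$ is a set of locations, and each pair $(e,i)$ has a column of observations in a table. The objective is the joint entropy of the chosen columns, computed from observed frequencies.

## III. The MOMS Method

MOMS [10] minimizes two objectives. The first is $-f(\boldsymbol x)$, replaced by $+\infty$ when $|\boldsymbol x|\ge2b$. The second is $|\boldsymbol x|$. A solution *weakly dominates* another if it is no worse in both objectives, and *dominates* it if it is also better in one. A solution *offered* to the population $P$ is accepted unless a member dominates it. On acceptance, it replaces all members that it weakly dominates.

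Initially $P=\{\mathbf 0\}$. Each iteration has three steps.

1. Choose a parent uniformly from $P$.
2. Flip each position independently with probability $1/n$, to a uniformly random different value. Offer the mutant $\boldsymbol y$ to $P$.
3. If $\boldsymbol y$ is accepted, call randomized local search (RLS) on it and offer all outputs.

If $L=b-|\boldsymbol y|>0$, RLS makes $L$ *forward steps*. At size $s$, it samples $\lceil\frac{n-s}{b-s}\ln(2L)\rceil$ unselected elements uniformly with replacement. It then adds a pair $(e,i)$ of largest gain among those with $e$ sampled, breaking ties arbitrarily. If $|\boldsymbol y|>b$, RLS deletes elements one at a time until the size is $b$, by a rule that will not matter here. Its outputs are the solutions obtained after each step.

Let $T_\alpha$ be the number of iterations until $P$ contains a feasible solution of value at least $\alpha\cdot OPT$. We will use four elementary facts.

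- **(F1)** $P$ contains $\mathbf 0$ and has at most $2b$ members. Every solution offered so far is weakly dominated by a member.
- **(F2)** Mutation flips no position with probability at least $1/4$. It flips at least $q$ positions with probability at most $1/q!$.
- **(F3)** A forward step at size $s$ misses a given set of $q$ unselected elements with probability at most $(2L)^{-q/(b-s)}$. It samples a given element with probability at most $(1+\ln 2b)/(b-s)$.
- **(F4)** Suppose that each of at most $b$ successive events has conditional probability at most $p$. For $q\ge3bp$, at least $q$ of them occur with probability at most $(3bp/q)^q$.

## IV. Theoretical Analysis: General Cases

### A. An Upper Bound Independent of the Budget

The idea is that the first call of RLS fails with probability only $O(1/(\epsilon b))$, which offsets the $O(b)$ iterations needed to recover. Lemma 1 adapts the exchange argument of [8], [10] so that a sample may miss the reference solution.

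**Lemma 1.** *Let $\boldsymbol y\sqsubseteq\boldsymbol z$, $|\boldsymbol z|=b$ and $L=b-|\boldsymbol y|>0$. The successive steps of RLS on $\boldsymbol y$ have indicators $I_L,\dots,I_1$, each equal to $1$ with conditional probability at most $1/(2L)$, such that the last output $\boldsymbol x$ satisfies*
$$2f(\boldsymbol x)\ge f(\boldsymbol z)-OPT\sum_{m=1}^L I_m/m.$$

*Proof.* We maintain an extension $\boldsymbol z'$ of the current solution with $|\boldsymbol z'|=b$, starting from $\boldsymbol z$. When $m$ steps remain, let $S$ be the $m$ elements of $supp(\boldsymbol z')$ not yet selected. Put $I_m=1$ if the sample misses $S$. The probability bound is (F3).

Let $(e,i)$ be the chosen pair. If $I_m=0$, delete a sampled element of $S$ from $\boldsymbol z'$, taking $e$ if $e\in S$. By diminishing gains, the loss is at most the gain of this step. If $I_m=1$, note that the individual deletion losses of the elements of $S$ sum to at most $f(\boldsymbol z')\le OPT$. Delete one whose loss is at most $OPT/m$.

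In both cases, insert $(e,i)$ into $\boldsymbol z'$, which cannot decrease its value. At the end $\boldsymbol z'=\boldsymbol x$, and the gains of all steps sum to at most $f(\boldsymbol x)$. □

**Theorem 1.** *For every monotone $k$-submodular function and every $0<\epsilon<1/2$,*
$$\mathbb E[T_{1/2}]\le16b\qquad\text{and}\qquad\mathbb E[T_{1/2-\epsilon}]\le4+192/\epsilon.$$

*Proof.* Assume $OPT>0$, and fix an optimum $\boldsymbol o$ of size $b$. As in [10], any iteration selects $\mathbf 0$ and leaves it unchanged with probability at least $1/(8b)$. In Lemma 1 with $\boldsymbol z=\boldsymbol o$, all indicators then vanish with probability at least $1/2$. Thus the ratio $1/2$ is reached in at most $16b$ expected iterations from any reachable population.

Let $\boldsymbol y$ be the first accepted mutant. By (F2), it appears within four expected iterations. It is distributed as a mutant of $\mathbf 0$ conditioned on an event of probability at least $1/4$.

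Build $\boldsymbol o$ in a fixed order, and let $c_e$ be the gain of $e$, with $c_e=0$ outside $supp(\boldsymbol o)$. These numbers sum to $OPT$, and the restriction of $\boldsymbol o$ to any set $S$ has value at least $c(S)=\sum_{e\in S}c_e$. Put
$$\Lambda=c(supp(\boldsymbol y))/OPT+|\boldsymbol y|/b.$$
Then $\mathbb E[\Lambda]\le4(1/n+1/b)\le8/b$, so $\Pr(\Lambda>\epsilon)\le8/(\epsilon b)$.

Suppose that $\Lambda\le\epsilon$. Extend $\boldsymbol y$ to $\boldsymbol z$ by the $b-|\boldsymbol y|$ unselected elements of $supp(\boldsymbol o)$ with largest $c_e$, labeled as in $\boldsymbol o$. Then
$$f(\boldsymbol z)\ge(1-|\boldsymbol y|/b)\big(OPT-c(supp(\boldsymbol y))\big)\ge(1-\epsilon)OPT.$$
Since $L\ge b/2$, each indicator in Lemma 1 has conditional probability at most $1/b$.

Let $M=\lceil1/\epsilon\rceil$. Some $I_m$ with $m\le M$ equals $1$ with probability at most $2/(\epsilon b)$. The remaining sum $Z=\sum_{m>M}I_m/m$ is empty unless $b>M$. In that case,
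$$\mathbb E[Z^2]\le\frac1b\sum_{m>M}\frac1{m^2}+\Big(\frac1b\sum_{M<m\le b}\frac1m\Big)^2\le\frac\epsilon b+\frac{\ln^2(\epsilon b)}{b^2}\le\frac{2\epsilon}b.$$
Hence $\Pr(Z>\epsilon)\le2/(\epsilon b)$.

The first call of RLS therefore reaches the ratio $1/2-\epsilon$ except with probability at most $12/(\epsilon b)$. This gives $\mathbb E[T_{1/2-\epsilon}]\le4+16b\cdot12/(\epsilon b)$. □

An iteration uses $O(kn\ln^2b)$ evaluations [10]. So MOMS reaches every fixed ratio below $1/2$ in $O(kn\ln^2b)$ expected evaluations.

### B. Matching Lower Bounds

In the next instances, the first mutant can carry a small defect that all its descendants inherit. Removing the defect takes $\Omega(b)$ expected iterations. The base function $g$ is in the spirit of the quadratic hard functions of [6].

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $b\ge4$.*

*(a) For every $k\ge2$, some instance has $\mathbb E[T_{1/2}]\ge cb$.*

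*(b) For every $k\ge b(b+2)$ and $0<\epsilon<1/2$, some instance has $\mathbb E[T_{1/2-\epsilon}]\ge c\min\{b,1/\epsilon\}$.*

*Proof.* Both instances have a set $H$ of $m\le b$ *heavy* elements, and all other elements are *light*. Depending on its label, a heavy element may be *right* or *wrong*, and it is then called *active*. Let $g$ be a sum over the unordered pairs in $H$. A pair contributes $2$ if both elements are right, $0$ if both are inactive, and $1$ otherwise.

Making an element wrong gains the number of other inactive heavy elements. Making it right gains the number of other heavy elements that are inactive or right. So $g$ is monotone and $k$-submodular. Its value is $m(m-1)$ when all of $H$ is right.

For $\eta>0$, call $P$ *$(s_0,\eta)$-spaced* if it has a member $\boldsymbol p_s$ of each size $s_0\le s\le b$, with $f(\boldsymbol p_{s+1})\ge f(\boldsymbol p_s)+\eta$. An iteration preserves this property if its mutant has size at least $s_0$ and every forward step gains at least $\eta$. Indeed, an accepted mutant and its outputs supply one solution for each size in a final segment of $\{s_0,\dots,b\}$. Their values have the same spacing, and so do the sizewise maxima.

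**(a)** Take $m=b$ and $n=b^2$. Label $2$ is right, and all other nonzero labels are wrong. With $\tau=1/(4b)$, let
$$f=g+\tau\,(2\cdot\#\text{wrong}+\#\text{selected light}).$$
Every forward step gains at least $\tau$. If no element is right, RLS strictly prefers a wrong label to the right one.

With probability $\Omega(1)$, the first mutant consists of exactly two light elements. The population is then $(2,\tau)$-spaced. Each nonzero member $\boldsymbol x$ has no right element and at most $\min\{|\boldsymbol x|,b\}-2$ wrong elements.

These properties persist in any iteration that selects a nonzero parent and flips only unselected light positions. While they hold, every feasible member has value at most $\binom b2-1+\frac12<OPT/2$. An iteration of any other kind has probability at most $1/b+3b/n=4/b$. This proves (a).

**(b)** Take $n=b$ and $m=\min\{b,\lfloor1/(25\epsilon)\rfloor\}$. If $m<4$, then $1/\epsilon<100$ and the claim is trivial, so assume $m\ge4$. There is one right label, and one wrong label $w_j$ for each $j\in H$. The other $k-m-1$ labels are *idle*: a heavy element with such a label is selected but inactive.

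Let $r$ be the number of right elements, and let $Y_j=\{e\in H\setminus\{j\}:x_e=w_j\}$. Define
$$\psi_j=\begin{cases}-\#\{\text{pairs of active elements that meet }Y_j\},&j\text{ inactive},\\ |Y_j|(m-r),&j\text{ right},\\ 0,&j\text{ wrong},\end{cases}\qquad G=g+\frac1{4m}\sum_{j\in H}\psi_j.$$

We first check that the gains of $G$ diminish. Consider the second difference for activating two inactive elements $t$ and $e$.

- For $g$, it is $0$ if both become right, and $-1$ otherwise.
- For $\psi_j$ with $j\notin\{t,e\}$, it is $0$ or $-1$.
- For $\psi_t$, it is at most $2m$, because activating $e$ changes $\psi_t$ by at most $m$ in absolute value. It is $0$ if both become right, because $e$ then changes $\psi_t$ by $-|Y_t|$ whether $t$ is inactive or right. The same holds for $\psi_e$.

So the second difference of $G$ is never positive.

For monotonicity, it now suffices to activate $e$ when the rest of $H$ is active. Then $\psi_e$ does not decrease. If $e$ becomes wrong, no other term decreases. If $e$ becomes right and $r$ other elements are right, $g$ gains $r$. The other $\psi_j$ lose at most $m$ in total, and lose nothing if $r=0$. Thus $G$ is monotone and $k$-submodular.

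Let $f=G+\tau q$, where $\tau=1/(32mb)$ and
$$q=2m(\#\text{wrong}+\#\text{selected light})+m\cdot\#\text{idle heavy}-\#\{(j,e)\in H^2:j\text{ idle},\ e\text{ wrong},\ x_e\ne w_j\}.$$
The gains of $q$ are nonnegative and diminishing, and $\tau q\le1/16$. Also $OPT\ge m(m-1)$.

Call a solution *$j$-pure* if $j\in H$ is idle and all other selected heavy elements have label $w_j$. Its value is at most
$$\binom m2-\frac1{4m}\binom{m-1}2+\frac1{16}\le m(m-1)\Big(\frac12-\frac1{24m}\Big)<\Big(\frac12-\epsilon\Big)OPT.$$

Consider a $j$-pure solution with $v$ wrong elements, and an unselected heavy element. Label $w_j$ gains $m-1-v-v/(4m)>0$ in $G$, and no label gains more. It gains $2m$ in $q$, and all other labels gain less. So RLS preserves $j$-purity, and each of its steps gains at least $2m\tau$.

With probability at least $m/(6b)$, the first mutant consists of a single idle heavy element $j$. Then $P$ is $(1,2m\tau)$-spaced, and all its nonzero members are $j$-pure. Call a later iteration *quiet* if its parent is nonzero, position $j$ is not flipped, and every flipped position receives an idle label. While $P$ is spaced, an iteration fails to be quiet with probability at most
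$$\frac1{b+1}+\frac1b+\frac{m+2}k\le\frac3b.$$

In a quiet iteration, let $\boldsymbol p_s$ be the parent and $\boldsymbol y$ the mutant, of size $s'\ge s$. If no heavy position is flipped, $\boldsymbol y$ is $j$-pure. Otherwise $\boldsymbol y$ has at least two idle heavy elements, so $q(\boldsymbol y)\le2ms'-2m$. Since $q(\boldsymbol p_s)=2ms-m$ and $G(\boldsymbol y)\le G(\boldsymbol p_s)$,
$$f(\boldsymbol y)<f(\boldsymbol p_s)+2m\tau(s'-s)\le f(\boldsymbol p_{s'}),$$
and $\boldsymbol y$ is rejected. Quiet iterations therefore preserve both spacing and purity. Hence $\mathbb E[T_{1/2-\epsilon}]\ge\frac m{6b}\cdot\frac b3=\frac m{18}$. □

## V. Theoretical Analysis: Special Cases

We now turn to ratios above $1/2$.

**Theorem 3.** *For every $0<\epsilon<1/2$, there is $c>0$ such that the following holds for all $k\ge2$ and all sufficiently large $b$. Each of the three applications has an instance with budget $b$, of size polynomial in $b$ and $k$, on which the greedy algorithm finds the unique optimum and*
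$$\Pr\big(T_{1/2+\epsilon}\le b^{cb}\big)\le b^{-cb}.$$

The order of the exponent is tight for fixed $k$ and polynomial $n$. Indeed, an iteration mutates $\mathbf 0$ directly into an optimum with probability at least $(kn)^{-b}/(8b)$.

The proof idea is as follows. A good solution needs many elements with label $2$. The greedy algorithm collects them by following one exact order, and it passes through dominated solutions on the way. RLS is very unlikely to follow this order. Selection by domination then prevents MOMS from collecting these labels gradually.

Throughout, $\delta=\epsilon/4$, $d=\lfloor\delta b\rfloor$ and $N=b-d$. Hidden constants may depend on $\delta$, and $b$ is sufficiently large.

### A. A Coverage Instance

**Example 1.** *The ground set $V$ contains the core $[b]=\{1,\dots,b\}$, which is split into $C_1=\{1,\dots,N\}$ and $C_2=\{N+1,\dots,b\}$. Each core element $e$ has two sets of items, $S_e^1$ and $S_e^2$.*

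- *For each pair $t<e$ in the core, one item belongs to $S_t^1$ and $S_e^2$. If $t,e\in C_2$, this item also belongs to $S_e^1$.*
- *Each $S_e^2$ is filled with private items up to size $\max\{e,N\}$.*
- *For $e\in C_2$, the set $S_e^1$ receives $N$ private items.*

*Put $S_e^i=S_e^1$ for $i\ge3$. Let $\varphi(\boldsymbol x)$ be the number of items covered by the sets $S_e^{x_e}$ of the selected core elements.*

For a solution $\boldsymbol x$, let $B$ be the set of core elements with label $2$, and let $A$ be the set of the other selected core elements. Write
$$r=r(\boldsymbol x)=|B|,\qquad a_i=|A\cap C_i|,\qquad r_i=|B\cap C_i|,\qquad s_i=a_i+r_i.$$
A subscript such as $A_{<e}$ restricts a set by the order of the core. The gains in $\varphi$ of an unselected core element $e$ are given in Table I.

**Table I. Gains in Example 1.**

| | Label 1 | Label 2 |
|---|---|---|
| $e\in C_1$ | $b-e-\lvert B_{>e}\rvert$ | $N-\lvert A_{<e}\rvert$ |
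| $e\in C_2$ | $b-1-a_2-\lvert B_{>e}\rvert$ | $e-\lvert A_{<e}\rvert$ |

Let $\boldsymbol o$ select exactly the core, with label $2$ everywhere. The sets $S_e^2$ are disjoint, so $\varphi(\boldsymbol o)\ge(1-\delta)b^2$.

We say that an objective $f$ *follows* $\varphi$ if $\varphi(\boldsymbol x)>\varphi(\boldsymbol y)$ implies $f(\boldsymbol x)>f(\boldsymbol y)$ for all solutions of size less than $2b$. In that case, each choice of the greedy algorithm or of a forward step also maximizes $\varphi$ among its candidates.

**Lemma 2.** *If $f$ follows $\varphi$, then $\boldsymbol o$ is the unique optimum, and the greedy algorithm returns it.*

*Proof.* Suppose that after $j<d$ greedy steps, $A=\emptyset$ and $B$ consists of the last $j$ core elements. The pair $(b-j,2)$ gains $b-j$, and every other pair gains less. So after $d$ steps, $B=C_2$. From then on, label $2$ gains $N$ on every remaining core element, while label $1$ gains at most $N-1$. Thus the greedy algorithm returns $\boldsymbol o$.

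Let $\boldsymbol x\ne\boldsymbol o$ be feasible. If $A=\emptyset$, then $B\neq[b]$ and $\varphi(\boldsymbol x)<\varphi(\boldsymbol o)$. Otherwise, complete the labeling of the core, which cannot decrease $\varphi$.

Compared with $\boldsymbol o$, the completed solution covers $a_2N$ new private items. It misses $N-|A_{<e}|$ items of $S_e^2$ for each $e\in A\cap C_1$, and $1+N-a_1$ items for each $e\in A\cap C_2$. Its net loss is
$$a_1\Big(N-\frac{a_1-1}2-a_2\Big)+a_2.$$
This is positive, because $a_1\le N$ and $a_2\le d\le N/2$. □

Let $u_1\ge\dots\ge u_b$ list the multiset $U$ formed by $b-1,\dots,b-N$ together with $b-1,\dots,b-d$. Consecutive terms differ by at most $1$. Put $h(s)=\sum_{i\le\min\{s,b\}}u_i$. The next lemma shows that using label $2$ a moderate number of times carries a quadratic penalty.

**Lemma 3.** *If $r=r(\boldsymbol x)\le d$, then*
$$\varphi(\boldsymbol x)\le h(|\boldsymbol x|)-r^2/13+r+1.$$
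*In particular, $\varphi(\boldsymbol x)\le(1/2+2\delta)\varphi(\boldsymbol o)$.*

*Proof.* Let $\varphi_i$ be the value of the restriction of $\boldsymbol x$ to $C_i$. Then $\varphi(\boldsymbol x)=\varphi_1+\varphi_2-a_1r_2$. Write $F(s)=\sum_{i=1}^s(b-i)$.

To bound $\varphi_1$, add $B\cap C_1$ first and then $A\cap C_1$. The $j$-th smallest element of $A\cap C_1$ gains at most $b-j-r_1$. Hence
$$\varphi_1\le r_1N+\sum_{i=r_1+1}^{s_1}(b-i)=F(s_1)-\sum_{i=1}^{r_1}(d-i)\le F(s_1)-\binom{r_1}2.$$

To bound $\varphi_2$, add the selected elements of $C_2$ in decreasing order. The $i$-th one gains $b-i$ with label $1$, and at most $b-i+1$ with label $2$. Hence $\varphi_2\le F(s_2)+r_2$.

We always have $F(s_1)+F(s_2)\le h(|\boldsymbol x|)$. If $s_2>s_1$, moving $\lfloor(s_2-s_1)/2\rfloor$ units from $s_2$ to $s_1$ raises the left side by $\lfloor(s_2-s_1)^2/4\rfloor$, and the inequality still holds. With $v=\max\{r_2-s_1,0\}$, we obtain
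$$\varphi(\boldsymbol x)\le h(|\boldsymbol x|)-\big(v^2/4+r_1^2/2+a_1r_2\big)+r+1.$$
Now $r\le v+2r_1+\min\{a_1,r_2\}$. The Cauchy–Schwarz inequality gives $r^2\le13(v^2/4+r_1^2/2+a_1r_2)$, which proves the first claim.

It follows that $\varphi(\boldsymbol x)\le h(b)+5\le(1/2+\delta)b^2\le(1/2+2\delta)\varphi(\boldsymbol o)$. □

### B. Realization in the Three Applications

**Lemma 4.** *Each application has a polynomial-size instance whose objective $f$ follows $\varphi$, and in which every feasible $\boldsymbol x$ with $r(\boldsymbol x)\le d$ satisfies $f(\boldsymbol x)<(1/2+\epsilon)OPT$.*

*Proof.* Let $K\le2b^2$ be the number of items.

*Influence maximization.* Take the core nodes and $W=4b$ copies of each item. Join $e$ to every copy of every item in $S_e^1\cup S_e^2$. On topic $i$, such an edge has probability $1$ if its item lies in $S_e^i$, and $0$ otherwise. Then $W\varphi(\boldsymbol x)\le f(\boldsymbol x)\le W\varphi(\boldsymbol x)+|\boldsymbol x|$. So $\varphi\le f/W<\varphi+1$ on solutions of size less than $2b$.

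*Information coverage maximization.* The preceding graph has $W'=b+WK$ nodes. Give each item copy $W'$ private leaves, joined by outgoing edges of probability $0$. The core seeds inform exactly $WW'\varphi(\boldsymbol x)$ leaves. Every other seed contributes at most $W'$ further leaves, and there are only $W'$ other nodes. So $\varphi\le f/(WW')<\varphi+1$ on solutions of size less than $2b$.

*Sensor placement.* Let $V=[b]$ and $\ell=\lceil3/\delta\rceil$. The table has one row $(a,\sigma)$ for each item $a$ and each $\sigma\in[K^\ell]$. In this row, sensor $(e,i)$ reads $(a,\sigma)$ if $a\in S_e^i$, and $(a,0)$ otherwise. A nonempty placement reveals $a$, and it reveals $\sigma$ exactly when $a$ is covered. Hence, for $\boldsymbol x\ne\mathbf 0$,
$$f(\boldsymbol x)=\frac{\ell\log K}{K}\Big(\varphi(\boldsymbol x)+\frac K\ell\Big),\qquad\text{where }\frac K\ell\le\delta\varphi(\boldsymbol o).$$

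In all three cases $f$ follows $\varphi$. On feasible solutions, a fixed positive multiple of $f$ lies between $\varphi$ and $\varphi+\delta\varphi(\boldsymbol o)$. By Lemma 3, $r(\boldsymbol x)\le d$ therefore gives a ratio of at most $1/2+3\delta<1/2+\epsilon$. □

### C. The Behavior of Local Search

From now on, $f$ is one of these objectives. Put $\gamma=\delta/20$ and $\theta=\delta^2/2000$. We first show that RLS rarely chooses label $2$ on the core.

**Lemma 5.** *Let $D\ge b^{1-\gamma}$ and $r(\boldsymbol y)+D\le d/2$. Then RLS on $\boldsymbol y$ increases $r$ by more than $D$ with probability at most $b^{-\gamma D/2}$.*

*Proof.* We may assume that RLS makes $L>D$ forward steps. Call a step *bad* if it starts with $r\le d/2$, gives label $2$ to a core element $e$, and is not among the last $\lfloor D/2\rfloor$ steps. An increase of more than $D$ requires at least $D/2$ bad steps. We bound the conditional probability of a bad step.

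Suppose that $e\in C_2$. By Table I, the gain of $(e,2)$ minus the gain of $(e,1)$ is
$$1-a_1-\#\{\text{unselected core elements above }e\}.$$
This must be nonnegative, so $e$ is one of the two largest unselected core elements. By (F3), one of these is sampled with probability at most $4(1+\ln2b)/D\le b^{-\delta/8}$.

Suppose that $e\in C_1$. Let $z\le e$ be the smallest sampled core element, and let it be the $i$-th smallest unselected core element. Then $z=i+|A_{<z}|+|B_{<z}|$, so $(z,1)$ gains $b-i-|A_{<z}|-r$. The pair $(e,2)$ gains at most $N-|A_{<z}|$. Choosing it requires $i\ge d-r\ge d/2$. The sample must therefore miss the $\lfloor d/3\rfloor$ smallest unselected core elements. Since $L\ge\sqrt b$, this has probability at most $(2L)^{-\delta/4}\le b^{-\delta/8}$.

Thus a step is bad with conditional probability at most $2b^{-\delta/8}$. By (F4), at least $D/2$ bad steps occur with probability at most $(12b^{\gamma-\delta/8})^{D/2}\le b^{-\gamma D/2}$. □

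Next we show that a single call of RLS builds a barrier for the rest of the run.

**Lemma 6.** *Let $|\boldsymbol y|\le\theta b$. With probability $1-b^{-\Omega(b)}$, every solution $\boldsymbol x$ with $d/4<r(\boldsymbol x)\le d$ is dominated by an output of RLS on $\boldsymbol y$.*

*Proof.* By Lemma 5 with $D=\theta b$, we have $r\le2\theta b$ throughout the call, except with probability $b^{-\Omega(b)}$.

Let $q=\lceil\theta b\rceil$, and consider a step at size $s\le b-q$. Assign distinct entries of $U$ to the unselected core elements as follows. An element $e\in C_1$ receives $b-e$, and those in $C_2$ receive $b-s_2-1,\dots,b-d$. By Table I, label $1$ gains at least the assigned entry minus $r$.

At most $s$ entries are unassigned. So the $q$ largest assigned entries are all at least $u_{s+q}\ge u_{s+1}-\theta b$. By (F3), the sample misses all of their elements with probability at most $b^{-\theta}$. By (F4), this happens in at most $\theta b$ steps, except with probability $b^{-\Omega(b)}$.

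Every other step with $s\le b-q$ gains at least $u_{s+1}-3\theta b$ in $\varphi$. The first $|\boldsymbol y|$ sizes, the missed steps and the last $q-1$ steps number at most $3\theta b$. Each of them accounts for at most $b$ in $h$. Hence every output $\boldsymbol x'$ satisfies
$$\varphi(\boldsymbol x')\ge h(|\boldsymbol x'|)-6\theta b^2.$$

Now let $d/4<r=r(\boldsymbol x)\le d$. Then $|\boldsymbol x|>\theta b$, so some output $\boldsymbol x'$ has size $\min\{|\boldsymbol x|,b\}$. If $|\boldsymbol x|\ge2b$, it dominates $\boldsymbol x$ by definition. Otherwise, the choice of $\theta$ gives $r^2/13-r-1>6\theta b^2$. Lemma 3 then yields $\varphi(\boldsymbol x')>\varphi(\boldsymbol x)$, so $\boldsymbol x'$ again dominates $\boldsymbol x$. □

### D. The Lower Bound

We state the last step for a class of algorithms, so that it can be reused in Section VI.

**Definition 1** (MOMS-Type Algorithm)**.** *The algorithm keeps a multiset of solutions and creates at most $\mu$ offspring per round.*

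- *An offspring is a mutant of a member, or a mutant of the uniform crossover of two members. Parents may be chosen by any rule.*
- *RLS may be called once on each offspring. Until the first call, the population contains only copies of $\mathbf 0$.*
- *The next population is chosen by any rule from the members, the offspring and the RLS outputs.*

*A round is called clean if no member of the resulting population is dominated by an RLS output generated so far.*

**Lemma 7.** *Let $1\le\lambda\le b^{\gamma/2}$ be an integer, and run a MOMS-type algorithm for $T$ rounds. Consider the event that a solution with $r>d/2$ is generated although every $\lambda$ consecutive rounds include a clean one. Its probability is at most $\mu T\exp(-\Omega(b/\lambda^2))$. Without crossover, it is at most $\mu Tb^{-\Omega(b/\lambda)}$.*

*Proof.* Put $D=d/(12\lambda)\ge b^{1-\gamma}$. We consider four kinds of failure.

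1. A mutation flips more than $\min\{D,\theta b\}$ positions. By (F2), this has probability $b^{-\Omega(b/\lambda)}$.
2. A crossover of parents with $r\le d/2$ exceeds their average $r$ by more than $D$. At most $d$ independent choices affect $r$, so Hoeffding's inequality bounds this probability by $\exp(-2D^2/d)$.
3. An RLS call satisfying the hypothesis of Lemma 5 increases $r$ by more than $D$.
4. The first RLS call starts from size at most $\theta b$ and violates the conclusion of Lemma 6.

By Lemmas 5 and 6 and a union bound, the probability of any failure is within the stated bounds.

Assume that no failure occurs. The first RLS call starts from a mutant of $\mathbf 0$, so the conclusion of Lemma 6 holds for it. Suppose that all members have $r\le d/4$, as they do initially. Each of the next $\lambda$ rounds increases the largest $r$ by at most $3D$. All solutions generated in these rounds therefore have $r\le d/4+3D\lambda=d/2$.

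One of these rounds is clean. After it, all members again have $r\le d/4$, either by Lemma 6 or because RLS has not yet been called. The claim follows by induction. □

*Proof of Theorem 3.* Take the instances of Lemma 4. By Lemma 2, the greedy algorithm finds their unique optimum. MOMS satisfies Definition 1 with $\mu=1$ and no crossover. All its rounds are clean, by (F1) and because no member dominates another. By Lemma 7 with $\lambda=1$, it generates a solution with $r>d/2$ within $T$ iterations with probability at most $Tb^{-\Omega(b)}$. By Lemma 4, the ratio $1/2+\epsilon$ requires such a solution. □

## VI. Theoretical Analysis: Other MOEAs

We finally consider the two replacements suggested in [10]. Both algorithms start from $\mu$ copies of $\mathbf 0$ and create $\mu$ offspring per generation. Each offspring independently uses uniform crossover with probability $p_c$, and is then mutated. As in MOMS, RLS is called on each offspring that no current member dominates.

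In *NSGA-II*, parents are chosen by independent binary tournaments with replacement. These compare rank and then crowding distance in the current population, and break ties at random. Non-dominated sorting and crowding distance select $\mu$ survivors from the pool of members, offspring and RLS outputs.

In *MOEA/D with global replacement*, each of $\mu$ subproblems has a fixed scalarization that strictly prefers a solution to any solution it dominates. Every new solution is offered to every subproblem, which keeps the best one that it has seen. Parents may be chosen by any rule.

The difficulty is that NSGA-II can retain dominated solutions. We show that it does not do so for long, because copies of $\mathbf 0$ then multiply until the first front fills the population.

**Theorem 4.** *Fix $0<\epsilon<1/2$ and $p_c<1$, and let $16b\le\mu\le b^{O(1)}$. There is $c>0$ such that the following holds for both algorithms on the instances of Theorem 3, for all sufficiently large $b$. With probability at least $1-\exp(-b^c)$, no feasible solution of value at least $(1/2+\epsilon)OPT$ is generated in the first $\exp(b^c)$ generations.*

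*Proof.* Before RLS is first called, all offspring are dominated by $\mathbf 0$ and are discarded. So both algorithms satisfy Definition 1. Every round of MOEA/D is clean, and its bound follows from Lemmas 4 and 7 with $\lambda=1$.

For NSGA-II, we use an observation on crowding distance from Zheng and Doerr [14]. Within a front, solutions with the same objective vector are consecutive in both sortings. So at least one and at most four of them have positive crowding distance.

The first front has at most $2b$ distinct vectors, and hence at most $8b\le\mu/2$ members with positive distance. Survival selection therefore loses no vector of the first front. In particular, $\mathbf 0$ is never lost, and every solution generated so far is weakly dominated by a member.

It follows that a round is clean whenever the first front of its pool has at least $\mu$ members. In an unclean round, the whole first front survives, including all copies of $\mathbf 0$.

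Suppose that the population has $z\ge1$ copies of $\mathbf 0$. With probability at least $z/(2\mu)$, the first contestant of a tournament is $\mathbf 0$ and the second is not a first-front member with positive distance. Then $\mathbf 0$ wins with probability at least $1/2$. By (F2), each offspring independently equals $\mathbf 0$ with probability at least $\kappa z/\mu$, where $\kappa=(1-p_c)/16$.

Call the round *productive* if at least $\kappa z/2$ offspring equal $\mathbf 0$. By the Paley–Zygmund inequality, this has conditional probability at least
$$\frac14\cdot\frac{\kappa z}{1+\kappa z}\ge\frac\kappa8.$$

During consecutive unclean rounds, $z$ never decreases, and each productive round multiplies it by at least $1+\kappa/2$. Since $z\le\mu$, only $O(\log b)$ of these rounds can be productive. Take $\lambda=\lfloor b^{\gamma/2}\rfloor$. By a Chernoff bound, any given $\lambda$ consecutive rounds are all unclean with probability $\exp(-\Omega(\lambda))$.

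By Lemmas 4 and 7, the probability of reaching the ratio $1/2+\epsilon$ within $T$ generations is at most
$$T\exp(-\Omega(b^{\gamma/2}))+\mu T\exp(-\Omega(b^{1-\gamma})).$$
Any $c$ with $0<c<\gamma/2$ completes the proof. □

## VII. Conclusion

For every $k\ge2$, neither the ratio nor the order of the iteration bound in the guarantee of Qian et al. [10] can be improved. Every fixed smaller ratio takes only a constant expected number of iterations. Every fixed larger ratio can take $b^{\Omega(b)}$ iterations, even on the three applications. In polynomial time, MOMS may thus obtain little more than half the value found by the greedy algorithm, which is the largest gap that its guarantee permits.

The bounds are asymptotic and do not conflict with the experiments in [10], where $b\le10$. Two questions remain open. One is the exact dependence on $\epsilon$ below the threshold when $k$ is fixed. The other is whether Theorem 4 extends to random initialization, or to MOEA/D with replacement restricted to neighborhoods.
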